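\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb}
\def\RP{\mathbb{R}P^1}
\def\sign{\operatorname{sign}}
\def\eps{\varepsilon}
\def\bl{~\rule[-1mm]{2.4mm}{2.4mm}}
\newtheorem{thrm}{Theorem}
\newtheorem{lmm}{Lemma}
\newtheorem{crl}{Corollary}
\newtheorem{dfn}{Definition}

\begin{document}
\title{The Number of Global Optimizers\\ in the Multiband Filter Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider the best uniform approximation of a function equal to $\pm1$ on $m$ segments by real rational functions of degree at most $n$, and suppose that the least error is below one. The problem splits into $2^{m-1}$ topological classes with at most one solution in each. We show that, for suitable segments and degree, the number of \emph{globally} best approximations is at least $2^{m/3}$ for every $m\ge6$. For fixed $n$ we find the exact order of the largest possible number as $m\to\infty$: it is $m^{\lfloor (n-1)/2\rfloor}$.
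\end{abstract}

\section*{Introduction}
Synthesis of a multiband electrical filter leads to the uniform rational approximation of a function equal to $1$ on the passbands and to $-1$ on the stopbands. The approximant may have poles between the bands, which destroys the uniqueness familiar from approximation on a single segment. A.~Bogatyr\"ev \cite{B21}, continuing the work of E.~Stiefel and R.~Amer, proved uniqueness and a projectively invariant equiripple criterion within each topological class of competing functions. For $m$ bands there are $2^{m-1}$ classes.

That theorem does not compare different classes. One might hope to improve it to a much stronger uniqueness statement for the global problem. Indeed, the bands have only $2m-3$ projective moduli, and each tie between two classes looks like an equation on them, so a count of parameters suggests $O(m)$ global optimizers at most.

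We determine how far such an improvement can go. Let $N(n,m)$ be the largest number of global optimizers of degree at most $n$, over all sets of $m$ bands for which the least error is below one. We prove that
$$
\max_n N(n,m)\ge 2^{m/3}\quad(m\ge6),\qquad\qquad
N(n,m)\asymp m^{\lfloor (n-1)/2\rfloor}\quad(n\ \text{fixed},\ m\to\infty).
$$
The lower bounds come from explicit band sets, with many neighbouring passbands, for which we list all the optimizers. The matching upper bound holds for arbitrary bands. It does not follow from counting classes, since about $m^{n-1}$ of them may have different solutions with exactly the same error.

\section{Multiband problem and its solutions}
Let $E=E^+\sqcup E^-\subset\RP$ consist of $m$ disjoint nondegenerate closed segments, the \emph{workbands}. The passbands $E^+$ and the stopbands $E^-$ are both present, and $S_E:=\pm1$ on $E^\pm$. Components of $\RP\setminus E$ are called \emph{transition bands}. Any real projective coordinate may be used on $\RP$.

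\subsection{Three normalizations}\label{norm}
The problem is
\begin{equation}\label{problem}
\|R-S_E\|_{C(E)}\longrightarrow\min=:\mu,\qquad R\in\mathbb{R}(x),\quad \deg R\le n .
\end{equation}
We always assume $\mu<1$. The word \emph{optimizer} means a global solution of \eqref{problem}.

For a rational function $G$ and a subset $X$ of the Riemann sphere put
$$[G]_X:=\sup_X\log|G|-\inf_X\log|G|.$$
Call $R$ \emph{admissible} if on $E$ it is finite, nonzero and has the sign $S_E$. Then
$$\min_{c>0}\|cR-S_E\|_{C(E)}=\tanh([R]_E/2),$$
and the best $c$ is unique. So optimizers are, up to a positive factor, the admissible functions of degree at most $n$ with the least value of $[R]_E$. We denote this value by $\Lambda$. It is positive, since a nonconstant rational function cannot be constant on a segment.

Finally, a real rational function $f$ is \emph{of level} $Y>1$ if
$$f(E^+)\subseteq[-\infty,0],\qquad f(E^-)\subseteq[1,Y].$$
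For any $L>0$ the substitution
\begin{equation}\label{level}
f=\frac{1+e^{-L}}2\cdot\frac{R-e^L}{R-1},\qquad Y=\cosh^2(L/2),
\end{equation}
is a degree preserving bijection between admissible $R$ with $1\le|R|\le e^L$ on $E$ and functions of level $Y$.

\subsection{Historical remarks}
If $f$ is of level $Y$, so is $Y/f$. Thus optimizers come in pairs, and nonuniqueness was known for two bands to E.I.~Zolotar\"ev \cite{Zol} and N.I.~Akhiezer \cite{Akh}. Topological classes go back to \cite{Sti,AS}. The upper bound $2^{m-1}$ for the number of optimizers follows from \cite{AS,B21}. The three-band problem is studied class by class in \cite{B24,BG}. We know of no earlier lower bound for the number of optimizers that grows with $m$.

In complex approximation, nonuniqueness was studied by E.B.~Saff and R.S.~Varga \cite{SV}. M.H.~Gutknecht and L.N.~Trefethen \cite{GT} found functions on the disk with arbitrarily many best approximations. Recently R.~Ghane and B.~Hassibi \cite{GH} proved that rational approximation on the disk is NP-hard. They design a target function for which many nearly active constraints force any good approximant to be close to one of a family of products indexed by subsets. Our lower bound uses a related mechanism. Here, however, only the bands can be chosen, and the ties have to be exact.

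\subsection{Many classes with the same error}\label{local}
A class is fixed by the parities of the numbers of poles of an admissible function in the transition bands. For full degree, Theorem 1 of \cite{B21} gives the following test. A function of degree $n$ and level $Y$ is the best one in its class if it maps $2n+2$ cyclically ordered points of $E$ alternately to $\{\infty,1\}$ and to $\{0,Y\}$.

Let $\Delta_0:=\RP\setminus(-1,1)$, and let $\ell$ be the hyperbolic length on $(-1,1)$, with $d\ell=2dx/(1-x^2)$. For a union $X\subset(-1,1)$ of $n$ disjoint segments $[\alpha,\beta]$ put
\begin{equation}\label{fX}
f_X(x):=\prod_{[\alpha,\beta]}\frac{(x-\beta)(1-\alpha)}{(x-\alpha)(1-\beta)} .
\end{equation}
Its zeros and poles interlace, and it increases between consecutive poles. Moreover,
$$f_X(X)=[-\infty,0],\quad f_X(1)=1,\quad f_X(-1)=e^{\ell(X)},\quad f_X(\Delta_0)=[1,e^{\ell(X)}].$$

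Take the single stopband $\Delta_0$ and $m-1\ge n$ passbands separated by intervals of equal hyperbolic length. Keep any $n-1$ of these intervals and fill in the others to obtain $X$. All the resulting functions $f_X$ have the same level, and each passes the test at the points of $\partial X\cup\{\pm1\}$. So $\binom{m-2}{n-1}$ classes have different solutions with the same error. Theorem \ref{upper} shows that for fixed $n\ge2$ and large $m$ these solutions cannot be globally optimal.

\section{Counting the optimizers}
\subsection{Transition indexes}
For admissible $R$, the \emph{transition index} $\sigma(R,T)\in\{0,1\}$ is the parity of the number of poles of $R$ in the transition band $T$. Call $T$ \emph{mixed} if it separates workbands of different types, and \emph{inner} otherwise. A mixed band contains a zero or a pole of $R$. Hence there are at most $2n$ mixed bands.

An inner band with $\sigma(R,T)=1$ is said to be \emph{open} for $R$. If $T$ lies between passbands, the function $f$ from \eqref{level} maps both of its ends to $[-\infty,0]$. So $T$ is open exactly when $f$ takes some, or equivalently every, positive value an odd number of times in $T$, counted with multiplicity. Between stopbands the same holds with negative values.

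The next statement is essentially the uniqueness theorem of \cite{AS,B21}. We include the standard argument.

\begin{lmm}\label{unique}
Two optimizers whose indexes agree on $m-1$ transition bands coincide.
\end{lmm}
Proof. Put $\infty$ in the remaining band. The optimizers are then irreducible fractions $P/Q$ and $P_1/Q_1$ with $QQ_1>0$ on $E$. Let the first have the larger degree $k$. For small $t>0$ the fraction $\hat P/\hat Q:=(P+tP_1)/(Q+tQ_1)$ has degree exactly $k$. On $E$ it is pointwise a strict convex combination of the two optimizers. If they differ, its error reaches $\pm\mu$ at no more than $2k$ points. Every polynomial of degree at most $2k$ equals $p\hat Q-q\hat P$ with $\deg p,\deg q\le k$. Hence a small perturbation $(\hat P+\eps p)/(\hat Q+\eps q)$ reduces the error at all these points and has error below $\mu$, a contradiction.\bl

\subsection{Main results}
\begin{thrm}\label{lower}
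Let $r>d\ge1$ and $k_1,\dots,k_d\ge1$ be integers. There is a set of $m=2r+k_1+\dots+k_d$ workbands for which problem \eqref{problem} with $n=r+d$ has $\mu<1$ and exactly $2k_1k_2\cdots k_d$ optimizers. All of them have degree $n$.
\end{thrm}

\begin{thrm}\label{upper}
For every $n\ge1$ there is a number $M(n)$ with the following property. For any $E$ with $\mu<1$ one can single out at most $M(n)$ transition bands so that every optimizer has index $1$ on fewer than $n/2$ of the remaining ones.
\end{thrm}

\begin{crl}
1) Let $d=\lfloor(n-1)/2\rfloor$. Then $N(n,m)\le2^{M(n)}(m+1)^d$. For $n\ge3$ and $m\ge2n$,
$$N(n,m)\ge2\left\lfloor\frac{m-n-2}{d}\right\rfloor^{d}.$$
2) For $m\ge6$ we have $2^{m/3}\le\max_nN(n,m)\le2^{m-1}$.
\end{crl}
Proof. The upper bounds follow from Lemma \ref{unique} and Theorem \ref{upper}. For the lower bound in 1), take $r=n-d$, so that $2r\le n+2$, and take the $k_i$ as nearly equal as possible. For 2), write $m=6(d-1)+k_1+4$ with a new $d\ge1$ and $2\le k_1\le7$. Take $r=d+1$ and $k_2=\dots=k_d=4$. It remains to note that $2k_1\ge2^{(k_1+4)/3}$ for these six values of $k_1$.\bl

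\medskip
For $n=1,2$ the exponent is zero, and the lower bound is just the existence of an optimizer \cite{B21}. Degree three already admits $2(m-4)$ optimizers.

The proof of Theorem \ref{upper} rests on five technical propositions. The idea is that an optimizer spends one degree on each open band, while almost all such bands can be closed at little cost. If half of the degree is recovered in this way, it suffices for a step of degree two which lowers the error.

In these propositions and in the proof of Theorem \ref{upper}, constants in $O(\cdot)$ depend on $n$ only. We fix an integer $K$, sufficiently large in terms of $n$, and put
$$\lambda:=\min(\Lambda,1),\qquad H:=K(1+\Lambda),\qquad \eta:=\lambda e^{-K/2}.$$

\subsection{Short and deep transition bands}
An inner band $T$ between two passbands lies in a component $I$ of $\RP\setminus E^-$. For a band between stopbands we use $\RP\setminus E^+$ instead. In a coordinate where $I=(0,\infty)$ and $T=(a,b)$, put $|T|:=\log(b/a)$.

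\begin{lmm}\label{close}
Let $R$ be admissible, $[R]_E\le L$ with $L\ge1$, and let $T$ be open for $R$. Then there is an admissible $R_1$ with $\deg R_1=\deg R-1$ and $[R_1]_E\le L+3|T|$, for which all other open bands of $R$ remain open.
\end{lmm}
Proof. By symmetry let $T=(a,b)$ lie between passbands, with $I=(0,\infty)$. Rescale $R$ and pass by \eqref{level} to $f$ of level $Y$. As $f$ takes all positive values in $T$, it has a zero $z$ and a pole $p$ in $[a,b]$.

The factor $u=(x-p)/(x-z)$ is positive outside $[a,b]$, and on $E^-\subseteq[-\infty,0]$ it lies between $1$ and $p/z$. So a positive multiple of $fu$ has level $Ye^{|T|}$; at the points $a,b$ this follows by continuity. Its degree is $\deg f-1$.

On the closure of any other inner band, the homotopy $fu^t$, $0\le t\le1$, keeps the end values in $[-\infty,0]$ or in $(0,\infty)$, according to their type. It therefore preserves the parity which defines openness. Now return to an admissible function by \eqref{level}, using $d\log Y/dL=\tanh(L/2)>1/3$ for $L\ge1$.\bl

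\medskip
Let $R$ be admissible, $\deg R\le n$, and $1\le|R|\le e^{2\Lambda}$ on $E$. A point of the Riemann sphere is \emph{marked} for $R$ if $R$ takes there one of the values $\pm(1-\lambda),\pm1,\infty$. There are fewer than $\nu:=5n+1$ marked points.

\begin{lmm}\label{flat}
For such $R$, let $x_0\in E$ and $0<a\le x_0\le b$. If the annulus $ae^{-H}\le|z|\le be^H$ has no marked points, then
$$R(z)=R(x_0)\,(1+O(\eta)),\qquad a/2\le|z|\le2b .$$
In particular, all points of $E$ in the latter annulus are of the same type.
\end{lmm}
Proof. We may assume $x_0=1$ and $R(1)>0$. The function $g=(R-1+\lambda)/\lambda$ omits $0,1,\infty$ in the large annulus. If $\Lambda\ge1$ then $g=R$, and otherwise $1\le g(1)\le e^2$. In both cases $1\le g(1)\le e^2R(1)\le e^{2(1+\Lambda)}$. Factoring $g$ into linear terms gives, for some integer $j$,
$$g(z)=g(1)z^j(1+O(e^{-H/2})),\qquad ae^{-H/2}\le|z|\le be^{H/2}.$$
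If $j\ne0$, then $|g|>1$ on one of the circles $|z|=e^{\pm H/2}$ and $|g|<1$ on the other. The winding numbers of $g-1$ along them are $j$ and $0$. This is impossible, because $g-1$ has no zeros or poles between the circles. So $j=0$, and $R(z)-R(1)=\lambda g(1)O(e^{-K/2})=R(1)O(\eta)$.\bl

\begin{dfn}
An inner band $T$ is \emph{short} if $\Lambda\ge1$ and $|T|\le\Lambda/K$. It is \emph{deep} if in some projective coordinate there are points $0<x_1<\dots<x_{2\nu}$ of $E$ such that $x_{i+1}>e^{2H}x_i$ for all $i$, $T\subseteq(x_\nu,x_{\nu+1})$, and all points of $E$ with $x_1\le|x|\le x_{2\nu}$ are of the same type.
\end{dfn}
These notions do not refer to any particular optimizer.

\begin{lmm}\label{few}
The number of transition bands which are neither short nor deep is bounded in terms of $n$ and $K$.
\end{lmm}
Proof. There are at most $2n$ mixed bands. It suffices to find a deep band in any sufficiently large family of inner bands that are not short. We first select $\nu(2\nu+1)$ members, one endpoint $y_i$ of each, and a coordinate in which $y_1>0$ and $y_{i+1}>e^{2H}y_i$.

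Let $\Lambda\ge1$. The family is distributed over at most $2n$ intervals $I$. Identify the most populated one with $(0,\infty)$ and take the left end of every $4K^2$-th member in it. Consecutive ratios exceed $e^{4K\Lambda}\ge e^{2H}$.

Let $\Lambda<1$, so that $2H<4K$. We use a known selection principle of Erd\H os--Szekeres type (cf.\ \cite{BM}). Put $\infty$ inside a workband and let $Z_0$ be the set of left ends of the members. Given $Z_i$ of diameter $D_i>0$, bisect its convex hull. Let $Z_{i+1}$ be the part of $Z_i$ in the more populated closed half, and let $z_i$ be the end of the hull lying in the other half. After at least $\log_2\#Z_0$ steps a single point $c$ remains, and
$$D_i/2\le|z_i-c|\le D_i,\qquad D_{i+1}\le D_i/2 .$$
At least half of the $z_i$ lie on one side of $c$. Take every $7K$-th of these, in reverse order, and use the coordinate $\pm(x-c)$. Consecutive ratios are at least $2^{7K-1}>e^{4K}$.

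Now divide the $y_i$ into $\nu$ blocks of $2\nu+1$ consecutive points. To a block with ends $a<b$ attach the annulus $ae^{-H}\le|z|\le be^H$. These annuli are disjoint, so one of them has no marked points of a fixed, suitably scaled optimizer. By Lemma \ref{flat}, all points of $E$ with $a\le|x|\le b$ are of one type. The band attached to the middle point of this block is deep, with the other $2\nu$ points serving as the $x_i$.\bl

\subsection{Splitting and folding}
A \emph{collar} is the set $1/2\le|z|\le2$ in a real projective coordinate for which the \emph{base point} $z=1$ belongs to $E$. Its \emph{core} $|z|=1$ bounds two closed disks. Given several collars, a \emph{cell} is an intersection of disks, one chosen for each core. The cores are allowed to cross. We say that $G$ is \emph{flat} on $X$ if $[G]_X=O(\eta)$.

\begin{lmm}\label{split}
Let a real rational function $G$ with $[G]_E<\infty$ be flat on each of at most $2n$ collars. Then $G$ is a product of real rational functions, called atoms, one for each cell. The zeros and poles of an atom are exactly those of $G$ in its cell. The atoms have the following properties.

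1) Each atom $G_j$ satisfies $[G_j]_E\le[G]_E+O(\eta)$.

2) Suppose that in some coordinate two cores are $|z|=x'$ and $|z|=x''$, with base points $0<x'<x''$, and that $G$ has constant sign on $E\cap\{x'\le|z|\le x''\}$. Then every atom whose cell lies between these cores has constant sign on all of $E$.

3) For any $e\in E$ the atoms can be listed as $G_1,G_2,\dots$, with partitions $E=U_j\sqcup V_j$, $e\in U_j$, so that $G_j$ is flat on $U_j$ and all $G_i$ with $i<j$ are flat on $V_j$.
\end{lmm}
Proof. Consider first one collar, with disks $D',D''$. The circular mean of $\log|G|$ in the collar is $j\log|z|+{\rm const}$, where $j$ is the number of zeros minus the number of poles in the unit disk. Flatness forces $j=0$. So $G=G'G''$, where the real factors $G',G''$ carry the zeros and poles in $D',D''$ respectively (primes do not denote derivatives).

The gradient of the harmonic function $\log|G|$ is $O(\eta)$ for $2/3\le|z|\le3/2$. Hence the Laurent coefficients of $\log G$ with index $k\neq0$ are $O(\eta(2/3)^{|k|})$. The two halves of this series are, up to constants, the logarithms of the two factors. Therefore
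\begin{equation}\label{sides}
G'\ \text{is flat on}\ D'',\qquad G''\ \text{is flat on}\ D'.
\end{equation}
Normalize $G''(1)=1$. Let $\pi$ be the identity on $D'$ and send all other points to the base point. By \eqref{sides}, and since a real function without zeros and poles on a segment keeps its sign,
\begin{equation}\label{proj}
\log|G'(z)|=\log|G(\pi z)|+O(\eta),\qquad \sign G'(x)=\sign G(\pi x)\quad(x\in E).
\end{equation}
It follows that $[G']_X\le[G]_X+O(\eta)$ for $X=E$, because $\pi E\subseteq E$. The same is true for any connected $X$, because such a set either lies in one disk or meets the core, where $G$ is flat. Symmetric statements hold for $G''$.

Both factors are thus flat on the remaining collars, and we can split them in turn. The number of steps is bounded in terms of $n$. This yields the atoms and 1). Up to constant factors, the atoms do not depend on the order of the collars. Flatness on a connected set and constancy of sign on $E$ pass from any intermediate factor to its atoms.

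For 2), split by the two given collars first. By \eqref{proj} applied twice, the sign of the middle factor at any point of $E$ equals, up to a common sign, that of $G$ at some point of $E\cap\{x'\le|z|\le x''\}$. So it is constant.

We prove 3) by induction on the number of collars. With no collars take $U_1=\{e\}$. Otherwise split by the first collar, name its disks so that $e\in D'$, and let $e'$ be its base point. List first the atoms of $G'$, with the order and partitions given by induction for $e$. Then list those of $G''$, as given by induction for $e'$. For the latter, replace $U_j,V_j$ by $U_j\cup(E\cap D')$ and $V_j\setminus D'$. Such an atom is flat on the old $U_j$ and on $D'$. Both sets contain $e'$, so it is flat on their union. The atoms of $G'$ are flat on $D''\supseteq V_j\setminus D'$, as required.\bl

\medskip
To each atom we shall apply a Zolotar\"ev fraction of degree two, $(y/c+c/y)^{\pm1}$ with $c>0$. It preserves the sign of $y$ and folds the range of $\log|y|$. The last proposition lets us combine such folds.

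\begin{lmm}\label{fold}
Let segments $I_1,I_2$ contain $0$ and have lengths $L-\delta$ and $L$, where $0\le\delta\le L$. For a suitable sign and real $t$, the function
$$\phi(y)=\pm\bigl(\log\cosh(y-t)-\log\cosh t\bigr)$$
is such that $I_1\cup\phi(I_2)$ has length at most $L-\delta/2$.
\end{lmm}
Proof. Write $I_1=[-p,q]$ and $I_2=[-a,b]$. The family of functions $\phi$ is invariant under reflections of the argument and of the value, so we may assume $p\le q$ and $a\le b$. Each $\phi$ is $1$-Lipschitz and vanishes at $0$.

If $p\le a-\delta/2$, take $\phi=\log\cosh y$. Then $\phi(I_2)\subseteq[0,b]$, and $p+\max(q,b)\le L-\delta/2$.

Otherwise take the minus sign and the midpoint $t=(b-a)/2$ of $I_2$. Then $\phi(I_2)\subseteq[-a,t]$. The length in question is at most the largest of the numbers
$$p+q=L-\delta,\quad a+t=\tfrac L2,\quad p+t\le\tfrac{L-\delta}2+\tfrac L2,\quad a+q<p+q+\tfrac\delta2 .$$
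None of them exceeds $L-\delta/2$.\bl

\section{Proofs of the main theorems}
\subsection{Proof of Theorem \ref{lower}}
Here constants in $O(\cdot)$ may depend on all the fixed data, but not on $\eps$.

\medskip
{\bf 0. Construction.} Fix $-1<A_1<B_1<\dots<A_r<B_r<1$ and points $c_i\in(A_i,B_i)$ for $i\le d$. Let $X_0=\bigcup_{i\le r}[A_i,B_i]$. For small $\eps>0$ remove from $X_0$ the intervals
$$T_{ij}:=\{x>c_i:\ (2j-1)\eps<\ell([c_i,x])<2j\eps\},\qquad i\le d,\quad 1\le j\le k_i .$$
The remaining $r+\sum k_i$ segments are the passbands.

For $J=(j_1,\dots,j_d)$ let $X_J:=X_0\setminus\bigcup_iT_{ij_i}$. Let $f_J=P_J/Q_J$ be the function \eqref{fX} of this set, with $Q_J$ monic of degree $n$. Define $f_0=P_0/Q_0$ of degree $r$ from $X_0$ in the same way. Every $f_J$ maps $\Delta_0$ onto the same segment $[1,Y]$, where $Y:=\exp(\ell(X_0)-d\eps)$. As $\eps\to0$,
\begin{equation}\label{lim}
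(P_J,Q_J)\to\Pi\cdot(P_0,Q_0),\qquad \Pi(x):=\prod_{i\le d}(x-c_i).
\end{equation}
For real $x\notin X_0$ we have
$$\log\frac{f_J(x)}{f_0(x)}=\sum_i\int_{T_{ij_i}}\Bigl(\frac1{x-t}-\frac1{1-t}\Bigr)dt .$$
The interval $T_{ij}$ lies within $O(\eps)$ of $c_i$ and has Euclidean length $\frac12(1-c_i^2)\eps+O(\eps^2)$. Hence $f_J/f_{J'}=1+O(\eps^2)$ uniformly in these $x$, for all $J,J'$.

Each $f_J$ increases from $0$ to $\infty$ on $(B_i,A_{i+1})$. As stopbands take $\Delta_0$ and
$$\Delta_i:=\{x\in(B_i,A_{i+1}):\ 1\le f_J(x)\le Y\ \text{for all}\ J\},\qquad i=1,\dots,r-1 .$$
Every $f_J$ equals $1+O(\eps^2)$ at the left end of $\Delta_i$ and $Y+O(\eps^2)$ at its right end. As $\eps\to0$, the segment $\Delta_i$ tends to a nondegenerate segment inside $(B_i,A_{i+1})$.

The $2k_1\cdots k_d$ functions $f_J$ and $Y/f_J$ are distinct and have level $Y$. We claim that for small $\eps$ there are no other functions of level $Y$ and degree at most $n$. This proves the theorem by Sect.~\ref{norm}, because a function of smaller level would have infinitely many multiples of level $Y$.

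Suppose, on the contrary, that another function $f$ of level $Y$ and degree at most $n$ exists along a sequence $\eps\to0$.

\medskip
{\bf 1. Choice of $J$.} Since $f(\infty)\in[1,Y]$, we can write $f=P/Q$ with $\deg P=\deg Q=n$, inserting if necessary a common factor with zeros outside $E$. Let the coefficient vector of $(P,Q)$ have unit length. On $E\setminus\{\infty\}$ define the locally constant function
$$s:=\sign(Q-P)\ \text{on}\ E^+,\qquad s:=\sign Q\ \text{on}\ E^- .$$
Then $sP\le0\le sQ$ on $E^+$. Define $s_J$ from $(P_J,Q_J)$ likewise. Inside $[A_i,B_i]$, $i\le d$, the function $s_J$ jumps across $T_{ij_i}$ and nowhere else.

Let $j_i$ be the first $j$ such that $s$ jumps across $T_{ij}$, and let $j_i=1$ if there is none. For this $J$ write $T_{ij_i}=(a_i,b_i)$ and put
$$\tau:=ss_J,\qquad W:=PQ_J-QP_J,\qquad \deg W\le2n .$$
Replacing $f$ by $Y/f=YQ/P$ reverses $s$ on $E^+$, keeps it on $E^-$, and does not affect $J$. So we may assume that $\tau$ has equal values at the two ends of at least $r$ of the $2r$ mixed bands.

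The polynomial $Q_J$ vanishes at $A_i,b_i$, and $P_J$ vanishes at $a_i,B_i$. On the stopbands $\tau W=|QQ_J|(f-f_J)$. Therefore
\begin{equation}\label{exact}
\tau W\ge0\ \text{at}\ A_i,\ b_i,\ 1;\qquad \tau W\le0\ \text{at}\ a_i,\ B_i,\ -1,
\end{equation}
and for $1\le i<r$
\begin{equation}\label{approx}
\tau W\ge-O(\eps^2)\ \text{at}\ \min\Delta_i;\qquad \tau W\le O(\eps^2)\ \text{at}\ \max\Delta_i .
\end{equation}

\medskip
{\bf 2. Alternation.} Label by $\tau$ the points where \eqref{exact} or \eqref{approx} gives a lower bound, and by $-\tau$ those where it gives an upper bound. Read the labels from $-1$ to $1$. They change:
\begin{itemize}
\item across at least $r$ mixed bands;
\item across each of the $r-1$ stopbands $\Delta_i$, $i\ge1$;
\item across each of the $r-d$ passbands $[A_i,B_i]$, $i>d$;
\item at least twice along $A_i,a_i,b_i,B_i$ for each $i\le d$.
\end{itemize}
To see the last item, note that $\tau(A_i)=\tau(a_i)$ always. If $s$ jumps inside $[A_i,B_i]$, then also $\tau(a_i)=\tau(b_i)$. If it does not, then $\tau(b_i)=\tau(B_i)$.

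Since $r>d$, the total is at least $3r+d-1\ge2n$. The polynomial $QQ_J$ has degree $2n$ and no real zeros with $|x|\ge1$, so $\tau(-1)=\tau(1)$ and the total is odd. Thus we can select points $t_1<\dots<t_{2n+2}$ with alternating labels.

We now use the classical argument of de la Vall\'ee Poussin. With $\omega(x)=\prod(x-t_k)$,
\begin{equation}\label{lagr}
W(x)=\sum_k\frac{W(t_k)}{\omega'(t_k)}\,\frac{\omega(x)}{x-t_k},\qquad \sum_k\frac{W(t_k)}{\omega'(t_k)}=0 .
\end{equation}
The terms of the second sum that come from \eqref{exact} all have the same weak sign. A term coming from \eqref{approx} may have the opposite sign, but then it is $O(\eps^2)$, because its node stays away from all other nodes. So every term is $O(\eps^2)$. By the first formula, all coefficients of $W$ are $O(\eps^2)$.

\medskip
{\bf 3. Rigidity.} Pass to a subsequence with $(P,Q)\to(P_*,Q_*)\ne(0,0)$. From $W\to0$ and \eqref{lim} we get $P_*Q_0=Q_*P_0$. Hence $(P_*,Q_*)=\Pi_*\cdot(P_0,Q_0)$ for a nonzero polynomial $\Pi_*$ of degree at most $d$. Further,
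$$W(a_i)=P(a_i)Q_J(a_i),\qquad W(b_i)=-Q(b_i)P_J(b_i),\qquad |Q_J(a_i)|\asymp|P_J(b_i)|\asymp\eps .$$
So $P(a_i)$ and $Q(b_i)$ are $O(\eps)$, and $\Pi_*(c_i)=0$ for every $i\le d$. Thus $\Pi_*$ is a constant multiple of $\Pi$. Changing the sign of $(P,Q)$, we may assume the constant is positive.

For small $\eps$ it follows that $\tau=1$ at $\pm1$ and at all $A_i,B_i$. Then $s$ must jump inside $[A_i,B_i]$ for each $i\le d$, whence $\tau(a_i)=\tau(b_i)=1$ as well. Now the $2n+2$ points in \eqref{exact} have alternating labels by themselves. Formula \eqref{lagr} for these nodes gives $W\equiv0$. So $f=f_J$, a contradiction.\bl

\subsection{Proof of Theorem \ref{upper}}
Single out the transition bands which are neither short nor deep. By Lemma \ref{few} their number is bounded in terms of $n$. Suppose that an optimizer has $k\ge n/2$ open bands, each short or deep. Each contains a pole, so $k\le n$. We construct a better admissible function.

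\medskip
{\bf 1. Short bands.} Let $k'$ of these bands be short. Close them one by one by Lemma \ref{close}. We obtain an admissible $G$ with
$$\deg G\le n-k',\qquad [G]_E\le(1+3n/K)\Lambda\le2\Lambda,$$
for which the other $k-k'$ bands, all deep, remain open. Scale it so that $\min_E|G|=1$.

\medskip
{\bf 2. Deep bands.} For each of these deep bands use the coordinate and the points $x_i$ from its definition. The annuli $e^{-H}x_i\le|z|\le e^Hx_i$ are disjoint. So there are $x'\in\{x_1,\dots,x_\nu\}$ and $x''\in\{x_{\nu+1},\dots,x_{2\nu}\}$ whose annuli have no marked points of $G$. By Lemma \ref{flat}, $G$ is flat on the collars $1/2\le|z/x'|\le2$ and $1/2\le|z/x''|\le2$. It has constant sign on the part of $E$ between their cores.

Apply Lemma \ref{split} to all these collars. Discard the constant atoms, and every atom whose cell lies between the two cores of one of the deep bands. The discarded atoms have constant sign on $E$. They carry at least $k-k'$ poles, since each open band contains one. So the remaining atoms $G_1,\dots,G_l$ satisfy
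$$l\le\sum_j\deg G_j\le n-k,$$
and one of the functions $\pm G_1\cdots G_l$ is admissible. Fix $e\in E$ and order them as in part 3) of Lemma \ref{split}; that property survives the deletion of atoms. By part 1), $[G_j]_E\le L$ for all $j$, where we may take
$$\Lambda\le L=(1+3n/K)\Lambda+O(\eta).$$

\medskip
{\bf 3. Improvement.} Put $h_j:=\log|G_j/G_j(e)|$. We define on $E$ the functions
$$\Phi_0:=0,\qquad \Phi_j:=\Phi_{j-1}+\phi_j(h_j),$$
and write their oscillations as $L-\delta_j$, so that $\delta_0=L$.

On $V_j$ we have $\Phi_{j-1}=w+O(\eta)$ for some $w\in\Phi_{j-1}(E)$; if $V_j$ is empty, take any such $w$. Let $I_1$ be the convex hull of $\Phi_{j-1}(E)-w$, and let $I_2\supseteq h_j(E)$ be a segment of length $L$. Choose $\phi_j$ by Lemma \ref{fold}. Then
$$\Phi_j=\Phi_{j-1}+O(\eta)\ \text{on}\ U_j,\qquad \Phi_j=w+\phi_j(h_j)+O(\eta)\ \text{on}\ V_j .$$
Thus $\Phi_j(E)-w$ lies within $O(\eta)$ of $I_1\cup\phi_j(I_2)$, and $\delta_j\ge\delta_{j-1}/2-O(\eta)$. It follows that $\delta_j\ge2^{-j}L-O(\eta)$. This is positive because $\eta\le e^{-K/2}L$, so the process continues up to $j=l$.

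Up to an additive constant, $\Phi_l=\log|R_*|$, where
$$R_*:=\pm\prod_{j=1}^l\Bigl(\frac{G_j}{\gamma_j}+\frac{\gamma_j}{G_j}\Bigr)^{\pm1},\qquad \gamma_j>0 .$$
Each factor has the sign of $G_j$, so $R_*$ is admissible for the proper overall sign. Its degree is at most $2(n-k)\le n$. Finally,
$$[R_*]_E\le\Bigl((1-2^{-n})(1+3n/K)+O(e^{-K/2})\Bigr)\Lambda<\Lambda$$
for $K$ large in terms of $n$ alone. This contradicts the definition of $\Lambda$.\bl

\section{Conclusion}
The bound on the number of optimal filters that follows from uniqueness in each topological class cannot be replaced by a subexponential function of the number $m$ of bands. For a fixed degree $n$ the true order is $m^{\lfloor(n-1)/2\rfloor}$; we made no attempt to optimize the constant $M(n)$. Two questions remain open. The exponential growth rate of $\max_nN(n,m)$ is only located between $2^{1/3}$ and $2$. Also, our examples rely on neighbouring workbands of the same type, and we do not know whether exponentially many optimizers can occur when passbands and stopbands strictly alternate.

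\end{document}
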